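# Certifying Geometric Robustness at Any Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic certifiers for geometric transformations cut the parameter range into splits and verify a convex relaxation of each. We show that this design cannot scale with image resolution, and that it can be avoided for convolutional networks that end in average pooling. On $n\times n$ images with $d$ spatial parameters, every method of this kind needs $\Omega(n^d)$ splits in the worst case, even with exact convex hulls and a complete verifier. We give a sound, deterministic certifier whose number of forward passes *does not depend on $n$*. It computes the worst-case margin to any additive accuracy, for every image and for compositions of rotation, scaling, shearing, translation, perspective, contrast and brightness. For a fixed network and accuracy, its running time is $O(n^2\log n)$. For affine families, its number of network evaluations is optimal in both the resolution and the receptive field. A randomized variant reads only polylogarithmically many pixels.

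## 1 Introduction

A vision system used in a safety-critical setting should keep its decision when the image is rotated, rescaled or seen from a slightly different viewpoint. Neural networks often do not [2]. Balunović et al. [1] showed how to prove such robustness for a continuous range of transformations. Their system, DeepG, divides the parameter range into splits, encloses the images of each split between asymptotically optimal linear constraints, and passes the enclosure to a network verifier. Later work made the constraints tighter [4], made them faster to compute [5], and extended them to perspective [6]. All of these methods fall back on finer splitting when the relaxation is too coarse.

Splitting becomes expensive as resolution grows. Changing a parameter by $1/n$ moves an $n\times n$ image by about one pixel, so $d$ parameters can produce on the order of $n^d$ essentially different images. We prove that convex relaxations can need this many splits, however tight they are. For affine transformations this means $n^6$ calls to the verifier.

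Our method starts from a different description of a split. If a transformation barely deforms a single receptive field, then it barely changes the *feature map* of a convolutional network, even when it moves pixels very far. Its main effect is to move the grid on which the feature map is sampled. An average over that grid differs from the mean of the feature map only when the grid resonates with it, as in a moiré pattern. Resonances can be adversarial, and they can be as narrow as $1/n$. However, a bounded feature map has only boundedly many strong resonances, at any resolution. We find all of them in near-linear time and read off the worst case.

**Main contributions**

- A deterministic certifier for unmodified pooled networks that is sound and is complete up to an additive $\epsilon$. Its number of forward passes is independent of the resolution, and it assumes nothing about the image (Theorem 1).
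- A randomized version that runs in polylogarithmic time (Theorem 2), and a constant-size set of test transformations that serves many networks at once, including networks with global attention (Corollary 1).
- Two lower bounds. Convex relaxations need $\Omega(n^d)$ splits (Theorem 3), and our number of evaluations is optimal for affine families (Theorem 4).

## 2 Related work

**Certification of geometric transformations** Singh et al. [3] enclosed rotated images in intervals, and Yang et al. [7] made this fast enough for training. DeepG [1], from which we take the problem formulation, uses linear constraints. The strongest current systems build on it: the piecewise linear constraints of Batten et al. [4], Super-DeepG [5], and the verifier for homographies of Durand et al. [6]. Each gives a verifier convex sets of images, so Theorem 3 applies to all of them. Proof sharing [8] can reuse work between splits, but still visits each split. Pei et al. [9] enumerate a discrete set of transformed images, and Wang et al. [10] run a global search over the parameters. The worst-case cost of both grows polynomially with $n$. Randomized smoothing [11, 12] gives probabilistic guarantees for a modified classifier. We know of no earlier method that approximates the worst-case margin of a given network on arbitrary images with a number of passes independent of $n$.

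**Aliasing in convolutional networks** Azulay and Weiss [13] and Zhang [14] traced the sensitivity of pooled networks to small shifts to the subsampling of feature maps. Michaeli et al. [15] remove this aliasing by changing the architecture, and obtain invariance to circular translations. Our Step 1 takes the same view of the feature map. We leave the aliasing in place and compute its worst-case effect.

**Finding large correlations** The idea of pruning a search tree because only few Fourier coefficients can be large goes back to Goldreich and Levin [16] and to sparse Fourier transforms [17]. Candès et al. [18] detect chirps by combining correlations on dyadic intervals. Frieze and Kannan [19] obtain additive approximation schemes by replacing a bounded array with a few structured terms. Steps 2–4 draw on these ideas. For affine image matching, Korman et al. [20] obtain a number of queries independent of $n$ when the images are smooth, and show that this is impossible for general images. In our problem, pooling makes smoothness unnecessary.

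## 3 Background

**Geometric image transformations** We scale coordinates so that the image window is $W=[-\frac12,\frac12]^2$ and pixels are $1/n$ apart, with $n\ge2$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The input is any finite array with values in $[0,1]$, extended by zeros. Its bilinear interpolation $I\colon\mathbb R^2\to[0,1]$ is $2n$-Lipschitz. Our algorithms use no other property of $I$, and colour channels need no separate treatment. As in [1], the transformed image is

$$y_\kappa(v)=\alpha\, I(\tau_\kappa(v))+\beta,\qquad \kappa=(\alpha,\beta,\mu),\qquad \tau_\kappa=\mathcal T_\mu^{-1}.$$

A *family* is a compact box of parameters $\kappa$, with $\mu\in\mathbb R^d$, together with projective maps $\tau_\kappa$. We require the $3\times3$ matrix of $\tau_\kappa$ to be invertible, with entries that are rational functions of $\mu$ without poles in the box. We also require the denominator of $\tau_\kappa$ to be positive on $[-2,2]^2$. Every fixed composition of the transformations in [1] is a family, once an angle $\psi$ is parameterized by $\tan(\psi/4)$.

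For an affine family, $d_0$ denotes the number of parameters on which the linear part of $\tau_\kappa$ depends. Translations therefore do not count. For other families we put $d_0=d$.

**Pooled networks** A pooled network consists of a convolutional trunk, global average pooling and a head, as in a ResNet. Let the trunk have stride $\sigma$ dividing $n$ and receptive-field radius $s$, with $1\le s\le n$. Put $\nu=n/\sigma$, and let $\Lambda$ be the set of centres of the $\nu\times\nu$ equal squares that tile $W$.

The trunk is a function $\varphi$ of a $(2s+1)\times(2s+1)$ patch and, optionally, of its position in $[-1,1]^2$. We normalize its values to lie in the unit ball of $\mathbb R^m$, and let $L\ge1$ bound its Lipschitz constant from $|\cdot|$ to $\|\cdot\|$. Its depth and internal structure are arbitrary. The feature map and the pooled features are

$$f_\kappa(v)=\varphi\Big(\big(y_\kappa(v+q/n)\big)_{q\in\mathbb Z^2,\,|q|\le s},\ v\Big),\qquad z(\kappa)=\frac1{\nu^2}\sum_{p\in\Lambda}f_\kappa(p).$$

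Note that $f_\kappa(v)$ is defined for all $v\in[-1,1]^2$, not only on $\Lambda$. A *forward pass* evaluates $f_\kappa$ on a translate of $\Lambda$. If the trunk pads at the border of $W$, a fraction $O((s+\sigma)/n)$ of the positions is affected, and this amount is added to our error bounds.

**Problem statement** Let $G(z)$ be the margin that the head assigns to the correct class, scaled so that $G$ is 1-Lipschitz. The network is robust if $G^*=\min_\kappa G(z(\kappa))$ is positive.

For $0<\epsilon<1$, an *$\epsilon$-summary* is a finite list of pairs $(\kappa_j,z_j)$ with two properties:

1. $\|z(\kappa_j)-z_j\|\le\epsilon$ for every $j$.
2. For every $\kappa$ in the family, $\|z(\kappa)-z_j\|\le\epsilon$ for some $j$.

A summary gives $|G^*-\min_jG(z_j)|\le\epsilon$. If all $G(z_j)>\epsilon$, robustness is proved. If some $G(z_j)<-\epsilon$, then $\kappa_j$ is an adversarial transformation. One of the two happens whenever $|G^*|>2\epsilon$. Our task is to compute a summary.

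**Running example** Let the trunk output its central pixel, let $\sigma$ be a large constant, and let the family consist of rotations $R_\psi$. Fix $p_0\in\Lambda$ and an angle $\psi^*$. The image samples the stripes

$$u\mapsto\tfrac12-\tfrac12\cos\big(2\pi\nu\,(R_{\psi^*}u-p_0)_1\big).$$

Summing a geometric series gives $z(\psi)=\frac12+O\big(\sigma^{-2}+1/(\nu|\psi-\psi^*|)\big)$ for $0<|\psi-\psi^*|\le\frac12$. At $\psi^*$, every point of $\Lambda$ lies on a dark stripe, so $z(\psi^*)=O(\sigma^{-2})$. With $G(z)=z-\frac14$, the adversarial angles in this range lie in an interval of length $O(\sigma/n)$. Testing a bounded number of random angles misses them with probability tending to one.

**Conventions** The constants $C,c>0$ and those hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the family. We write $\mathrm{poly}$ for a polynomial in $\sigma L/\epsilon$ that depends only on the family, and $e(t)=e^{2\pi it}$. We count exact real operations, including rounding, $e(\cdot)$ and solving polynomial equations of bounded degree.

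## 4 Resolution-independent certification via resonance search

We compute a summary in four steps. The proofs are in Appendix A.

**Motivation** We use splits on which each receptive field is deformed by a small fraction of a pixel. The number of such splits depends on $s$ and not on $n$. Within one split the image may still move by $\Theta(n)$ pixels, and we account for this motion by Fourier analysis instead of relaxing it.

Let $\rho=c\epsilon/L$. We cut the parameter box into splits with side at most $\rho/s$ along the $d_0$ parameters defined above, and at most $\rho$ along the others. From now on we fix one split $h$ with centre $\kappa_0$. For $\kappa\in h$ we write

$$f=f_{\kappa_0},\qquad g_\kappa=\tau_{\kappa_0}^{-1}\circ\tau_\kappa,\qquad \chi_\kappa=g_\kappa^{-1}.$$

**Step 1: Reduce the split to one feature map** Let $R=\lceil C\sigma L/\epsilon\rceil$ and $K=R^2$. Divide $W$ into tiles of side $1/(R\nu)$. Let $F$ be the function that equals, on each tile, the value of $f$ at the centre of the tile. Computing $F$ takes $R^2$ forward passes, and the trunk is not used again. For a square $B\subseteq W$ and a real function $P$, define the correlation

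$$c_B(P)=\frac1{\operatorname{area}(B)}\int_BF(w)\,e(P(w))\,dw\in\mathbb C^m.$$

Fix $p_0\in\Lambda$. For $k\in\mathbb Z^2$ with $|k|<K$, put $\omega_k=(1-|k_1|/K)(1-|k_2|/K)$ and

$$P_{k,\kappa}(w)=\nu\,k\cdot(\chi_\kappa(w)-p_0),\qquad Z(\kappa)=\sum_{|k|<K}\omega_k\,c_W(P_{k,\kappa}).\tag{1}$$

**Lemma 1.** *For every $\kappa\in h$, we have $\|z(\kappa)-Z(\kappa)\|\le\epsilon/4$.*

The term $k=0$ is the mean of the feature map. The other terms are its correlations with the harmonics of the moved grid.

**Step 2: Bound the number of resonances** A *phase* is a function $a/b$, where $a$ and $b$ are affine and satisfy $\frac12\le b\le2$ and $|a|\le CKn$ on $W$. Every $P_{k,\kappa}$ is a phase, and every phase is $O(Kn)$-Lipschitz on $W$. For affine families the functions $e(P_{k,\kappa})$ are plane waves. Perspective turns them into chirps.

The *dyadic squares* are obtained from $W$ by at most $\lceil\log_2n\rceil$ rounds of quartering. The smallest ones are called *leaves*. Let $B$ be a dyadic square with centre $w_B$. The *signature* $\operatorname{sig}_B(P)\in\mathbb R^8$ lists the values $P(w)-P(w_B)$ at the corners and edge midpoints of $B$. Close signatures give nearly the same wave, while distant signatures give nearly orthogonal waves.

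**Lemma 2.** *There are absolute constants $C_0,C_1$ with the following property. For phases $P,P'$, let $r=|\operatorname{sig}_B(P)-\operatorname{sig}_B(P')|$ and $\Delta=P-P'-P(w_B)+P'(w_B)$. Then:*

*(a) $|\Delta|\le C_0r$ on $B$, and also on the parent of $B$ if $B\ne W$.*

*(b) The average of $e(\Delta)$ over $B$ has modulus at most $C_1r^{-1/4}$.*

Put $\eta=\epsilon/(64K^2)$ and $\delta=\eta/(8\pi C_0)$. Partition $\mathbb R^8$ into half-open cubes of side $\delta$, called *cells*. By part (a), two phases whose signatures on $B$ share a cell satisfy

$$\big|\,\|c_B(P)\|-\|c_B(P')\|\,\big|\le2\pi C_0\delta=\eta/4.\tag{2}$$

**Lemma 3.** *There is a number $M$, polynomial in $1/\eta$ and independent of $n$ and $m$, such that for every $B$, at most $M$ cells contain the signature of a phase with $\|c_B(P)\|\ge\eta/4$.*

**Step 3: Find the resonances** The number of cells that occur on $W$ is a power of $n$, so we cannot test them all. But $c_B(P)$ is the mean of the correlations on the four children of $B$. A phase that resonates on $B$ therefore resonates at least as strongly on one child, and its signature on that child determines its signature on $B$ up to $O(1)$ cells. Algorithm 1 follows resonances upward in this way. Its threshold is the same at every level, so no error accumulates.

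**Algorithm 1** Resonance search

```
1: for each dyadic square B, smallest first:
2:     if B is a leaf:
3:         candidates := cells within distance CK of the origin
4:     else:
5:         candidates := cells within distance 2·C0·δ of sig_B(P'),
                         for some phase P' stored at a child of B
6:     for each candidate that contains sig_B(P) for some phase P:
7:         choose one such P and estimate c_B(P) with error at most η/4
8:         if the estimate has norm at least η/2:
9:             store the cell and P in list(B)
10: return list(W)
```

**Lemma 4.** *Every $\operatorname{list}(B)$ has at most $M$ entries and contains the cell of every phase with $\|c_B(P)\|\ge\eta$. Algorithm 1 can be run deterministically in $\mathrm{poly}\cdot mn^2\log n$ operations.*

**Step 4: Keep one transformation of each type** Fix a point $w_*\in W$ and put $\theta(\kappa)=\nu(\chi_\kappa(w_*)-p_0)$. This is the offset of the moved grid. Let $Q=\lceil4\pi K/\eta\rceil$. The *type* of $\kappa\in h$ records:

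- for each $k$, the cell of $\operatorname{list}(W)$ that contains $\operatorname{sig}_W(P_{k,\kappa})$, or the fact that there is none;
- the grid square of side $1/Q$ that contains $\theta(\kappa)$ modulo $\mathbb Z^2$.

**Lemma 5.** *Suppose $\operatorname{list}(W)$ has at most $M$ entries and contains the cell of every phase with $\|c_W(P)\|\ge2\eta$. Then parameters of the same type satisfy $\|Z(\kappa)-Z(\kappa')\|\le\epsilon/4$. At most $\mathrm{poly}$ types occur in $h$, and one parameter of each can be found in $\mathrm{poly}\cdot n^2$ operations.*

For each parameter $\kappa_j$ found in this way, we output the real part $z_j$ of an estimate of $Z(\kappa_j)$ with error at most $\epsilon/4$.

**Running example** In the split containing $\psi^*$, the function $F$ is a striped pattern. On a leaf, many phases correlate with it. Each level of Algorithm 1 roughly halves the uncertainty in the frequency of the stripes. At the root, the harmonics $k=(\pm1,0)$ resonate near $\psi^*$, and Step 4 returns an adversarial angle.

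**Certification at any resolution** Combining the outputs of all splits gives our main result.

**Theorem 1.** *For every family there is a deterministic algorithm that, given any image, any pooled network and $\epsilon$, computes an $\epsilon$-summary with at most $s^{d_0}\cdot\mathrm{poly}$ entries. It uses*

$$O\big(s^{d_0}\,\sigma^2\,(L/\epsilon)^{d+4}\big)$$

*forward passes and $s^{d_0}\cdot\mathrm{poly}\cdot mn^2\log n$ further operations. In particular, it determines the worst-case margin to within $\epsilon$, and it returns a proof of robustness or an adversarial transformation whenever $|G^*|>2\epsilon$.*

**Using a local verifier** Steps 2–4 use only that $F$ is bounded and constant on tiles. Soundness therefore does not depend on knowing a good Lipschitz constant. Suppose the head is linear, and fold the difference of two class scores into the trunk, so that $m=1$. Choose any small $\rho$ and any $R$. Let a verifier such as DeepG, run on a single receptive field, supply tile values $F(w)\in[-1,1]$ with

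$$F(w)\le f_\kappa(p)\quad\text{whenever }\kappa\in h,\ p\in\Lambda,\ |w-g_\kappa(p)|\le1/(R\nu).$$

Then $z(\kappa)\ge Z(\kappa)-O(\rho+1/R)$ on the whole split (Appendix A.2), and Steps 2–4 compute the minimum of $Z$ to within $\epsilon$.

**Certification from a few pixels** If a small probability of error is acceptable, Algorithm 1 need only follow a few random paths. We say that a family *translates last* if $\mathcal T_\mu$ is a map fixing the origin followed by a translation by $t\in W$. Here each coordinate of $t$ is either constant or a parameter of its own, on which the first map does not depend.

**Theorem 2.** *Suppose the family translates last, and let $0<\gamma<\frac12$. A randomized algorithm computes an $\epsilon$-summary with probability at least $1-\gamma$. It evaluates $\varphi$ on*

$$s^{d_0}\cdot\mathrm{poly}\cdot\log^3(n/\gamma)$$

*single patches, and its other operations are bounded by $m+s^2$ times this quantity.*

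For a fixed network and large $n$, this is less work than one forward pass.

**One test set for many networks** Call the pair (patch, position) at a point of $\Lambda$ a *token*. Let $D_\kappa$ be the empirical distribution of the tokens of $y_\kappa$. We compare distributions in the 1-Wasserstein distance induced by $|\cdot|$.

**Corollary 1.** *For every family and all $s,\sigma,\epsilon$ there is a constant $A$ with the following property. From the image alone, in $An^2\log n$ operations, one can deterministically compute at most $A$ parameters $\kappa_j$ such that every $D_\kappa$ is within distance $\epsilon$ of some $D_{\kappa_j}$.*

Suppose a network's margin is a 1-Lipschitz function of the token distribution. If that margin exceeds $\epsilon$ on these $A$ images, the network is robust on the entire family. Self-attention on bounded tokens is Lipschitz in this sense [21]. After rescaling the margin, the corollary thus covers mean-pooled vision transformers whose position embeddings are Lipschitz in the relative position. The constant $A$ from our proof is exponential in the patch size.

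## 5 Comparison and optimality

We now compare Theorem 1 with what convex relaxations can achieve, and then with what any method based on evaluations can achieve. Throughout this section $\alpha=1$, $\beta=0$ and $\sigma=1$. The proofs are in Appendix B.

**Comparison with prior work** Consider the map that sends $\mu$ to the images of the four corners of $W$ under $\tau_\kappa$. We call a family *nondegenerate* if this map has an injective differential at some interior point. This only excludes redundant parameters.

**Theorem 3.** *Consider the network that applies $\varphi(y)=\operatorname{ReLU}(2y-1)+\operatorname{ReLU}(1-2y)$ to each pixel, averages the results, and has margin $G(z)=z-\frac1{10}$. For every nondegenerate family and all large $n$, there is a binary image of side $O(n)$ such that:*

1. *$G^*\ge\frac1{10}$.*
2. *Every cover of the transformed images by convex sets on which the margin is positive has $\Omega(n^d)$ members.*

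The bound holds for arbitrary split shapes, for exact convex hulls and for complete verifiers. A method that writes down constraints for each pixel of each split therefore needs $\Omega(n^{d+2})$ operations on this instance. Theorem 1 certifies it with $O(n^2\log n)$.

*Table 1: Worst-case costs for fixed $\sigma$, $L$ and $\epsilon$.*

| Family | Splits for any convex relaxation | Forward passes in Theorem 1 |
|---|---|---|
| Rotation | $\Omega(n)$ | $O(s)$ |
| Translation | $\Omega(n^2)$ | $O(1)$ |
| Rotation, scaling, translation | $\Omega(n^4)$ | $O(s^2)$ |
| Affine | $\Omega(n^6)$ | $O(s^4)$ |
| Projective | $\Omega(n^8)$ | $O(s^8)$ |

**Dependence on the receptive field** In Table 1 the receptive field takes the place of the resolution. For affine families this remaining factor is necessary.

**Theorem 4.** *Consider an affine family whose linear part, as a function of its $d_0$ parameters, has an injective differential at some interior point. Let $C\sqrt{\log n}\le s\le n$, $m=1$ and $G(z)=z$. Suppose a deterministic algorithm accesses $\varphi$ only by evaluating it, and determines $G^*$ with error less than $\frac14$ for every image and every 8-Lipschitz trunk. Then on some instance it evaluates $\varphi$ on $\Omega(n^2s^{d_0})$ patches.*

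A forward pass consists of $n^2$ evaluations, so this matches Theorem 1 up to a constant factor.

**Limitations** Our results are asymptotic, and we report no experiments. The gain requires $n$ to be large compared with $s$. The degree of $\mathrm{poly}$ in our proof is large, although it does not enter the number of forward passes in Theorem 1. Networks that apply an arbitrary dense layer to an unpooled feature map, such as the small networks in [1], are outside the model. We also do not analyse floating-point error.

## 6 Conclusion

The number of essentially different transformed images grows like $n^d$, and convex relaxations must pay for all of them in the worst case. A pooled network distinguishes only boundedly many of these images, up to a given accuracy, and representatives can be found in near-linear time. For such networks, the number of forward passes needed for geometric certification is governed by the receptive field and the accuracy, and is independent of the resolution.

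## A Proofs for the method

### A.1 Published results used

**Remez inequality** [22]. Let $S\ne0$ be a polynomial of degree at most $k$ on a square $B$. The set where $|S|\le t\max_B|S|$ occupies at most a fraction $8t^{1/k}$ of $B$.

**First derivative test** [23, Ch. VIII]. If $u'$ is monotone and $|u'|\ge\lambda$ on an interval, then the integral of $e(u)$ over that interval has modulus $O(1/\lambda)$.

**Sign conditions** [24]. Consider $T\ge2$ real polynomials of bounded degree in a bounded number of variables. They realize $T^{O(1)}$ sign vectors, and one point for each sign vector can be computed in $T^{O(1)}$ operations.

**Bounded differences** [25]. Suppose a function of $N$ independent variables changes by at most $b$ when one variable changes. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nb^2))$.

### A.2 Proof of Lemma 1

Write $g=g_\kappa$ and $\chi=\chi_\kappa$. Their matrices are $\mathrm{Id}+O(\rho)$. For small $\rho$, both maps are therefore within $O(\rho)$ of the identity on $[-3,3]^2$, together with their derivatives, and their denominators lie in $[\frac12,2]$ there. In fact

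$$g'=\mathrm{Id}+O(\rho/s),$$

because every parameter on which $g'$ depends varies by at most $\rho/s$ in $h$.

*The feature map is only moved.* For $v\in W$ and $|q|\le s$, the bound on $g'$ gives

$$|g(v+q/n)-(g(v)+q/n)|=O(\rho/n).$$

Both points lie in $[-2,2]^2$, where $I\circ\tau_{\kappa_0}$ is $O(n)$-Lipschitz. We have $\tau_\kappa=\tau_{\kappa_0}\circ g$, and $\alpha,\beta$ vary by at most $\rho$. Hence the patch of $y_\kappa$ at $v$ and the patch of $y_{\kappa_0}$ at $g(v)$ differ by $O(\rho)$, and so do their positions. This gives

$$\|f_\kappa(v)-f(g(v))\|=O(L\rho).\tag{3}$$

*From the grid to a kernel.* Let $\Phi(t)=\sum_{|j|<K}(1-|j|/K)e(jt)$ be the Fejér kernel. It is nonnegative, has mean one, and satisfies $\Phi(t)\le1/(4Kt^2)$ for $|t|\le\frac12$. Consequently

$$\int_{t_0\le|t|\le1/2}\Phi(t)\,dt\le\frac1{2Kt_0},\qquad \int_{-1/2}^{1/2}|t|\,\Phi(t)\,dt\le\frac2{\sqrt K}=\frac2R.\tag{4}$$

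The second bound follows from the first with $t_0=K^{-1/2}$. Define

$$\Psi(v)=\Phi\big(\nu(v-p_0)_1\big)\,\Phi\big(\nu(v-p_0)_2\big)=\sum_{|k|<K}\omega_k\,e\big(\nu k\cdot(v-p_0)\big).$$

The measure $\Psi\,dv$ gives mass $\nu^{-2}$ to the square around each $p\in\Lambda$. Within that square, its mean distance from $p$ is $O(1/(R\nu))$. Since $f\circ g$ is $O(Ln)$-Lipschitz on $W$, equation (3) yields

$$\Big\|z(\kappa)-\int_Wf(g(v))\Psi(v)\,dv\Big\|=O(L\rho+L\sigma/R).$$

*Changing variables.* The symmetric difference of $W$ and $\chi(W)$ lies within $O(\rho)$ of the boundary of $W$. For $t\le1$, the $t$-neighbourhood of a side of $W$ has $\Psi$-mass $O(t)$. Indeed, if $t\le1/(4\nu)$, the factor of $\Psi$ in the normal direction is at most $4$ there, because the side lies midway between two peaks. For larger $t$, the neighbourhood is covered by $O(t\nu)$ periods in the normal direction.

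We may therefore replace the domain $W$ by $\chi(W)$ at a cost of $O(\rho)$. Substituting $v=\chi(w)$ gives

$$\int_Wf(w)\,\Psi(\chi(w))\,|\det\chi'(w)|\,dw.$$

The nonnegative weight multiplying $f$ has total mass $1+O(\rho)$. Also $\det\chi'=1+O(\rho)$ and $\|f-F\|=O(L\sigma/R)$ on $W$. So $z(\kappa)$ is within $O(L\rho+L\sigma/R)$ of $\int_WF(w)\Psi(\chi(w))\,dw$, which equals $Z(\kappa)$. Suitable constants in $\rho$ and $R$ make the error at most $\epsilon/4$. $\square$

*The version with a local verifier.* The same change of variables shows that, for any $F$ bounded by one,

$$Z(\kappa)=\int_{W\cap\chi(W)}F(g(v))\Psi(v)\,dv+O(\rho).$$

By (4), all but $O(1/R)$ of the $\Psi$-mass of $W$ lies within $1/(2R\nu)$ of some $p\in\Lambda$. For such $v$ we have $|g(v)-g(p)|\le1/(R\nu)$, and hence $F(g(v))\le f_\kappa(p)$. Therefore $Z(\kappa)\le z(\kappa)+O(\rho+1/R)$.

### A.3 Proof of Lemma 2

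Rescale $B$ to a unit square. Let $b$ and $\tilde b$ be the denominators of $P$ and $P'$.

(a) The function $b\tilde b\Delta$ is a polynomial of degree at most two. It is bounded by $4r$ on the $3\times3$ grid formed by the centre, the corners and the edge midpoints. Lagrange interpolation in each variable bounds it by an absolute multiple of $r$ on the concentric square of side three. That square contains the parent of $B$. The claim follows because $b\tilde b\ge\frac14$ on $W$.

(b) Assume $r>0$. We have $\Delta=0$ at the centre and $|\Delta|=r$ at another grid point. So some partial derivative, say $\partial_1\Delta$, reaches modulus at least $r$ on $B$. The function $S=(b\tilde b)^2\partial_1\Delta$ is a polynomial of degree at most three, and $\max_B|S|\ge r/16$.

Let $E$ be the set where $|\partial_1\Delta|<\lambda$. On $E$ we have $|S|\le16\lambda$, so $E$ has area $O((\lambda/r)^{1/3})$ by the Remez inequality. On each horizontal line, $\partial_1\Delta$ is a rational function of bounded degree without poles in $B$. The part of the line in $B\setminus E$ thus consists of $O(1)$ intervals on which $\partial_1\Delta$ is monotone and has modulus at least $\lambda$. By the first derivative test,

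$$\Big|\int_Be(\Delta)\Big|=O\big((\lambda/r)^{1/3}+1/\lambda\big).$$

Taking $\lambda=r^{1/4}$ completes the proof. $\square$

### A.4 Proof of Lemma 3

Define $r_0$ by $C_1r_0^{-1/4}=\eta^2/32$. Let $P_1,\dots,P_J$ be phases with $\|c_B(P_j)\|\ge\eta/4$ whose signatures are pairwise more than $r_0$ apart. Put $u_j=c_B(P_j)/\|c_B(P_j)\|$. Using $\|F\|\le1$, the Cauchy–Schwarz inequality and Lemma 2(b),

$$\frac{J\eta}4\le\operatorname*{avg}_B\Big\langle F,\sum_je(-P_j)u_j\Big\rangle\le\Big(\operatorname*{avg}_B\Big\|\sum_je(-P_j)u_j\Big\|^2\Big)^{1/2}\le\Big(J+\frac{J^2\eta^2}{32}\Big)^{1/2}.$$

Hence $J\le32/\eta^2$. Take such a collection that is maximal. Every phase with correlation at least $\eta/4$ then has its signature within $r_0$ of one of these $J$ signatures. So we may take $M=32\eta^{-2}(2r_0/\delta+2)^8$. $\square$

### A.5 Proof of Lemma 4

A stored phase has true correlation at least $\eta/4$, so Lemma 3 bounds the length of every list.

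Let $\|c_B(P)\|\ge\eta$. If the cell of $P$ is a candidate, then by (2) its chosen phase has correlation at least $3\eta/4$, and the cell is stored. We show that it is a candidate by induction from the leaves.

- If $B$ is a leaf, its side is at most $1/n$. Since $P$ is $O(Kn)$-Lipschitz, $|\operatorname{sig}_B(P)|=O(K)$.
- Otherwise, some child $B'$ has $\|c_{B'}(P)\|\ge\eta$. By induction, $B'$ stores a phase $P'$ whose signature on $B'$ is within $\delta$ of that of $P$. Lemma 2(a), applied to $B'$, gives $|\operatorname{sig}_B(P)-\operatorname{sig}_B(P')|\le2C_0\delta$.

It remains to count operations. Each square has at most $\mathrm{poly}$ candidates. Finding a phase in a given cell is a system of $O(1)$ polynomial inequalities of bounded degree in the six coefficients of $a$ and $b$. It takes $O(1)$ operations.

To estimate $c_B(P)$, intersect the tiles with $B$ and refine them into rectangles of diameter at most $c\eta/(Kn)$. On each rectangle, $F$ is constant and $e(P)$ varies by at most $\eta/4$. The resulting sum costs $\mathrm{poly}\cdot m(1+n^2\operatorname{area}(B))$ operations. There are $O(n^2)$ dyadic squares, and their total area is $O(\log n)$. Summing gives the stated bound. $\square$

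### A.6 Proof of Lemma 5

Let $\kappa$ and $\kappa'$ have the same type. Fix $k$, and write $P=P_{k,\kappa}$ and $P'=P_{k,\kappa'}$.

If neither signature lies in a listed cell, both correlations have norm below $2\eta$. They therefore differ by at most $4\eta$.

Otherwise the two signatures share a cell. By Lemma 2(a), $P-P'$ varies by at most $2C_0\delta$ on $W$. Its value at $w_*$ is $k\cdot(\theta(\kappa)-\theta(\kappa'))$, which is within $2K/Q$ of an integer. Hence

$$\|c_W(P)-c_W(P')\|\le2\pi\,(2C_0\delta+2K/Q)\le4\eta.$$

The sum in (1) has fewer than $4K^2$ terms, with weights at most one. So $\|Z(\kappa)-Z(\kappa')\|\le16K^2\eta=\epsilon/4$.

The coordinates of $\operatorname{sig}_W(P_{k,\kappa})$ and of $\theta(\kappa)$ are rational functions of $\kappa$ of bounded degree, without poles in $h$. Membership in $h$ and the first part of the type are thus determined by the signs of $T=O(K^2M)$ polynomials of bounded degree. At most $T^{O(1)}Q^2$ types occur.

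Before reduction modulo $\mathbb Z^2$, the point $\theta(\kappa)$ lies in one of $O(n^2Q^2)$ grid squares of side $1/Q$. For each such square, we add the four polynomials describing it and compute one point for each sign vector. This finds every type that occurs in $h$, in $O(n^2Q^2)\,T^{O(1)}$ operations. We keep one parameter per type. $\square$

### A.7 Proofs of Theorem 1 and Corollary 1

By Lemma 4, the hypothesis of Lemma 5 holds in every split. Let $\kappa$ have the same type as the output parameter $\kappa_j$. Then

$$\|z(\kappa)-z_j\|\le\|z(\kappa)-Z(\kappa)\|+\|Z(\kappa)-Z(\kappa_j)\|+\|Z(\kappa_j)-z_j\|\le\tfrac34\epsilon.$$

Here taking the real part of the estimate does no harm, since $Z$ is real. The inequality includes the case $\kappa=\kappa_j$, so the output is an $\epsilon$-summary.

There are $O(s^{d_0}(L/\epsilon)^{d+2})$ splits. Each uses $R^2=O((\sigma L/\epsilon)^2)$ forward passes and contributes at most $\mathrm{poly}$ entries. Rendering the input of a forward pass takes $O(n^2)$ operations. Each $z_j$ is obtained by estimating fewer than $4K^2$ correlations to within $\eta/4$, as in A.5. Together with Lemmas 4 and 5, this gives the stated cost. $\square$

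For the corollary, note that all tokens lie in a fixed compact box of diameter $O(1)$. Choose a Lipschitz partition of unity $\varphi_1,\dots,\varphi_m$ on this box, with supports of diameter at most $\epsilon/3$. Choose a point $x_i$ in each support, and use $\varphi=(\varphi_1,\dots,\varphi_m)$ as the trunk.

The distribution $D_\kappa$ is within $\epsilon/3$ of the distribution that gives mass $z_i(\kappa)$ to $x_i$. Two distributions of the latter kind are at distance $O(\sqrt m\,\|z(\kappa)-z(\kappa')\|)$. Applying Theorem 1 with accuracy $c\epsilon/\sqrt m$ proves the corollary. $\square$

### A.8 Proof of Theorem 2

We evaluate $F$ only on demand, at the cost of one patch per value. Let $\gamma'=(\gamma\epsilon/(\sigma Ln))^C$ for a large constant $C$.

*Estimates.* We estimate $c_B(P)$ by averaging $F(w)e(P(w))$ over $N$ fresh uniform points of $B$. The norm of the error has mean at most $N^{-1/2}$, and one sample changes it by at most $2/N$. By bounded differences, $N=O(\eta^{-2}\log(1/\gamma'))$ samples give error at most $\eta/4$ with probability at least $1-\gamma'$.

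*Paths.* Choose a uniform leaf, and let $W=B_0\supset B_1\supset\dots\supset B_J$ be the path to it. For a fixed phase $P$, the sequence $c_{B_j}(P)$ is a martingale of norm at most one. Suppose $\|c_W(P)\|\ge2\eta$, and let $\xi$ be the probability that all its terms have norm at least $\eta$. Stop at the first term of norm below $\eta$, or at $J$ if there is none. Optional stopping gives $2\eta\le\eta+\xi$, so $\xi\ge\eta$.

We run Algorithm 1 on the squares of this path only, and abort if a list exceeds $M$ entries. Suppose all estimates are accurate. Then we do not abort, and the induction in A.5 finds the cell of $P$ at the root whenever all terms of its martingale have norm at least $\eta$.

We repeat this for $\lceil\eta^{-1}\log(M/\gamma')\rceil$ independent paths and unite the root lists, again aborting if the union exceeds $M$ cells. For the analysis, fix one phase with $\|c_W(P)\|\ge2\eta$ in each cell that contains one. There are at most $M$ such phases, and with probability at least $1-\gamma'$ each of them has a successful path. If all estimates are accurate, the union has at most $M$ cells by Lemma 3. The hypothesis of Lemma 5 then holds.

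*Types.* Let $w_*$ be the translation vector of $\kappa_0$. Then $\tau_{\kappa_0}(w_*)=0$, so $\chi_\kappa(w_*)=t$ and $\theta(\kappa)=\nu(t-p_0)$. Thus $\theta$ depends only on $t$. The signatures do not depend on $t$, which only adds a constant to each phase.

Since $h$ is a box, the two parts of the type can be enumerated separately. The first needs one computation of sign vectors. The second needs the reduction of one rectangle modulo $\mathbb Z^2$. Both take $\mathrm{poly}$ operations. The vectors $z_j$ are then estimated by sampling.

Over all splits we make at most $s^{d_0}\cdot\mathrm{poly}\cdot\log n\cdot\log(1/\gamma')$ estimates. For large $C$, a union bound makes the total failure probability at most $\gamma$. Multiplying the number of estimates by $N$ gives the stated number of evaluations. Each sample needs $O(m+s^2)$ further operations. $\square$

## B Proofs of the lower bounds

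### B.1 Random images

Take independent uniform pixels in $\{0,1\}$ on a grid large enough to cover all the sets $\tau_\kappa([-2,2]^2)$. Put $X=2I-1$.

**Lemma 6.** *Let $u_1,\dots,u_N$ and $u'_1,\dots,u'_N$ be points of the covered region, with $O(1)$ of them in any square of side $1/n$. Let $Y=\frac1N\sum_iX(u_i)X(u_i')$. Then:*

1. *$|Y-\mathbb EY|\le10^{-3}$ with probability at least $1-2e^{-cN}$.*
2. *If $u_i=u_i'$ for all $i$, then $\mathbb EY\ge\frac14$.*
3. *$\mathbb EY$ is at most the fraction of indices with $|u_i-u_i'|<2/n$.*

*Proof.* The sum involves at most $8N$ pixels, and each changes $Y$ by $O(1/N)$. The first claim follows from bounded differences. Each $X(u)$ is a convex combination of four independent signs, so $\mathbb EX(u)^2\ge\frac14$. Points at distance at least $2/n$ depend on disjoint sets of pixels, so their term has mean zero. Every other term is at most one. $\square$

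### B.2 Proof of Theorem 3

For this network, $z(\kappa)$ is the average of $|X(\tau_\kappa(p))|$ over $p\in\Lambda$. The maps $\tau_\kappa$ are uniformly bi-Lipschitz on $W$, so Lemma 6 applies with $N=n^2$.

*The network is robust.* Take a parameter grid of spacing $c/n$. It has polynomially many points, and $|X|\ge X^2$. By Lemma 6, with probability $1-o(1)$ we have $z\ge0.249$ at every grid point. Since $z$ is $O(n)$-Lipschitz in $\kappa$, a small $c$ gives $z\ge\frac15$ everywhere. Hence $G^*\ge\frac1{10}$.

*Many images are nearly orthogonal.* Let $r$ be a large constant. By nondegeneracy, there is a set $\mathcal S$ of $\Theta(n^d)$ parameters such that the maps $\tau,\tau'$ of any two of them satisfy $\max_W|\tau-\tau'|\ge r/n$.

Take a coordinate of $\tau-\tau'$ that attains this maximum. It equals a quadratic polynomial $S$ divided by a function bounded above and below by positive constants. Put $H=\max_W|S|$, so that $H\ge cr/n$. The gradient of $S$ is $O(H)$ on $W$.

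Suppose $|\tau(p)-\tau'(p)|<2/n$ at some $p\in\Lambda$. Then $|S|\le CH(1/r+1/n)$ on the whole square of side $1/n$ around $p$. By the Remez inequality, the fraction of such $p$ is $O((1/r+1/n)^{1/2})$. This is at most $10^{-3}$ for large $r$ and $n$. By Lemma 6, with probability $1-o(1)$ all distinct pairs in $\mathcal S$ satisfy

$$\frac1{n^2}\sum_{p\in\Lambda}X(\tau(p))\,X(\tau'(p))\le\frac1{500}.$$

Fix an image for which this bound and the bound on $G^*$ both hold.

*No convex set holds many of them.* Suppose a convex set contains the images of $200$ parameters from $\mathcal S$. Then it contains their mean $\bar y$. The pooled feature of $\bar y$ satisfies

$$\Big(\frac1{n^2}\sum_p|2\bar y(p)-1|\Big)^2\le\frac1{n^2}\sum_p(2\bar y(p)-1)^2\le\frac1{200}+\frac1{500}<\frac1{100}.$$

So $\bar y$ has negative margin. Each set of a valid cover therefore contains fewer than $200$ of these images, and the cover has at least $|\mathcal S|/200=\Omega(n^d)$ members. $\square$

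### B.3 Proof of Theorem 4

Let $r$ be a large constant. Choose $J=\Theta(s^{d_0})$ parameters $\kappa_j$ whose linear parts $A_j$ pairwise differ by at least $r/s$ in some entry. For $p\in\Lambda$, the patch with index $(j,p)$ consists of the values of $I$ at the points $\tau_{\kappa_j}(p)+A_jq/n$ with $|q|\le s$. Call two indices *distant* if $j\ne j'$ or $|p-p'|\ge r/n$.

For two indices, the displacement between corresponding sample points, measured in pixels, is an affine function of $q$.

- If $j\ne j'$, one coordinate of the displacement has slope at least $r/s$ in modulus along one axis. Its modulus is then below $2$ for at most a fraction $2/r+1/s$ of the values of $q$.
- If $j=j'$ and $|p-p'|\ge r/n$, the displacement is constant and has norm at least $2$, provided $r$ is large.

Apply Lemma 6 with $N=(2s+1)^2$. There are polynomially many pairs of indices, and $s\ge C\sqrt{\log n}$. Hence there is an image on which any two patches with distant indices have mean squared difference, in terms of $X$, at least $2(0.249)-2(0.002)>\frac14$. In terms of pixel values, such patches are more than $\frac14$ apart in the maximum norm.

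Run the algorithm on this image with $\varphi\equiv0$, so that $G^*=0$. Let $E$ be the set of patches it evaluates, and define

$$\tilde\varphi(y)=-\min\{1,\ 8\operatorname{dist}(y,E)\},$$

where distance is measured in the maximum norm. This trunk is 8-Lipschitz and vanishes on $E$. The algorithm therefore returns the same answer for $\tilde\varphi$ as for $\varphi$.

The indexed patches within $\frac18$ of one member of $E$ are pairwise within $\frac14$. No two of them are distant, so there are at most $(2r+1)^2$ of them. Suppose that

$$|E|\le\frac{Jn^2}{2(2r+1)^2}.$$

Then $\tilde\varphi=-1$ on at least half of the $Jn^2$ indexed patches, and $\tilde\varphi\le0$ on the rest. Some $j$ thus has $z(\kappa_j)\le-\frac12$, so $G^*\le-\frac12$ for the trunk $\tilde\varphi$. No single answer has error less than $\frac14$ for both trunks. Hence $|E|=\Omega(n^2s^{d_0})$. $\square$
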